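# Estimating eigenvalues of semidefinite generalized eigenvalue problems on a quantum computer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum algorithms for $Ax=\lambda Bx$ slow down as $B$ approaches a singular matrix, and Shao and Liu proved an $\Omega(\sqrt n)$ query lower bound for singular $B$. We ask what singularity costs when one wants a single eigenvalue and has a trial state. Let $A$ be Hermitian and $B$ positive semidefinite, both given by normalized block-encodings. Suppose the Rayleigh quotient attains its minimum $\lambda\in[-1,1]$ at a unit vector $x$ with $x^\dagger Bx\ge1/\kappa$. Suppose also that the trial state has constant $B$-norm and squared overlap at least $p$ with $x$ in the $B$-inner product. We estimate $\lambda$ to error $\epsilon$ with $O(\kappa/(p\epsilon))$ queries, whatever the rank or condition number of $B$. This is optimal for $\kappa\ge4$, small $p,\epsilon$ and large dimension, so the $1/\sqrt p$ scaling available for $B=I$ is lost. We also treat interior eigenvalues that are separated from the spectrum below them. Their cost depends on the conditioning of the eigenvectors below the target, but needs no assumption on those above it. Our general upper and lower bounds match, apart from logarithmic factors in the terms that account for the trial state.

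## 1. Introduction

Quantum phase estimation finds eigenvalues of Hermitian matrices. Given a trial state of squared overlap $p$ with the ground state, the smallest eigenvalue can be estimated to error $\epsilon$ with $\Theta(1/(\epsilon\sqrt p))$ queries [7–10]. In a non-orthogonal basis, the same task becomes a generalized eigenvalue problem (GEP) $Ax=\lambda Bx$, where $B$ is the Gram matrix of the basis. Redundant bases make $B$ singular or nearly so. The same happens to the scatter matrix in discriminant analysis with few samples.

Shao and Liu [1] study the GEP through the differential equation $Bx'=2\pi iAx$. For positive definite $B$ with condition number $\kappa_B$, their bound grows as $\kappa_B^{1.5}/\epsilon$. They exclude singular $B$, and support this choice with an $\Omega(\sqrt n)$ lower bound that holds even when an eigenvector is supplied.

An individual eigenvalue of a singular pair can nevertheless be well conditioned. This suggests the question studied here: *if the eigenvalue we want is well conditioned, how much does the rest of an ill-conditioned or singular pair cost?*

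### 1.1 Problem setting

Write $\|y\|_B=\sqrt{y^\dagger By}$. An *eigenpair* is a pair $(\lambda,x)$ with $Ax=\lambda Bx$ and $\|x\|_B>0$.

**Problem 1 (Guided GEP).** The known parameters are $\kappa\ge1$, $\Gamma\ge0$, $b\in[0,1]$, $p,\sigma\in(0,1]$, an interval $[\ell,\ell+g]\subseteq[-1,1]$, and $\epsilon\in(0,g]$. We are given exact block-encodings of $n\times n$ Hermitian matrices with $\|A\|\le1$ and $bI\preceq B\preceq I$, and a unitary preparing a unit vector $\psi$.

We are promised an eigenpair $(\lambda,x)$ with $\lambda\in[\ell,\ell+g]$, and a subspace $V$, possibly zero, spanned by eigenvectors with eigenvalues at most $\ell-g$. They satisfy:

- **(P1)** $\|x\|^2\le\kappa\|x\|_B^2$.
- **(P2)** $\|\psi\|_B\le\sigma$ and $|\psi^\dagger Bx|\ge\sigma\sqrt p\,\|x\|_B$.
- **(P3)** $\|v\|^2\le\Gamma\|v\|_B^2$ for all $v\in V$.
- **(P4)** $y^\dagger Ay\ge\lambda\|y\|_B^2$ for all $y$ that are $B$-orthogonal to $V$.

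The goal is to output $\lambda$ to additive error $\epsilon$ with probability at least $2/3$.

The assumptions have the following meaning.

1. The ratio $\|x\|^2/\|x\|_B^2$ is the usual first-order sensitivity of a simple eigenvalue to perturbations of $A$ [18]. So $\kappa$ is a condition number of the target alone.
2. If $\sigma=\|\psi\|_B$, then $p$ bounds from below the squared cosine of the angle between $\psi$ and $x$ in the $B$-inner product. For a Gram matrix $B$, this is the physical overlap.
3. For positive definite $B$, (P4) says that $V$ contains all eigenvectors below the target, and $\Gamma$ measures their conditioning. For singular $B$, (P4) also requires $A$ to be nonnegative on $\ker B$. For the **smallest eigenvalue** we take $V=0$, $\Gamma=0$ and $[\ell,\ell+g]=[-1,1]$, and (P4) reads $A\succeq\lambda B$.

The value $b=0$ is allowed, and $A$ and $B$ may have a common kernel. Replacing $A$ by $-A$ exchanges "below" and "above".

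### 1.2 Our result

With the convention $1/0=\infty$, define

$$
K=\min\Big\{\frac1b,\ \frac\kappa p+\frac{\Gamma\epsilon}{g}\Big\},\qquad
T_1=\frac1\epsilon\sqrt{\frac{\kappa K}{p}},\qquad
T_2=\frac1\sigma\sqrt{\frac\kappa p}. \tag{1}
$$

Put $\Lambda=(2+\log(g/\epsilon))\log(2+\log(g/\epsilon))$.

**Theorem (Informal version of Theorems 6 and 11).** *Problem 1 can be solved with $O(T_1+\Lambda T_2)$ queries to the block-encodings and $O(\Lambda/(\sigma\sqrt p))$ state preparations. Conversely, $\Omega(T_1+T_2)$ queries to the block-encodings are necessary in large dimension, provided that $\kappa\ge4$, $p\le1/100$, $3\epsilon\le g\le1/10$, $b\le\min\{1/\kappa,\sigma^2/4\}$ and $\Gamma b\le1$.*

Thus $K$ takes the place of $\|B^{-1}\|$. In the range of the lower bound, and for constant $\sigma$, the query complexity is as follows.

| Target | Assumption | Queries |
|---|---|---|
| smallest | $b\ge p/\kappa$ | $\Theta\big(\sqrt{\kappa/(pb)}\,/\epsilon\big)$ |
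| smallest | $b\le p/\kappa$, including $b=0$ | $\Theta\big(\kappa/(p\epsilon)\big)$ |
| interior | $b=0$ | $\Theta\big(\kappa/(p\epsilon)+\sqrt{\kappa\Gamma/(p\epsilon g)}\big)$ |

For the smallest eigenvalue, the cost stops growing once $b$ falls below $p/\kappa$. At constant $\kappa$, the whole price of a singular $B$ is that $1/\sqrt p$ becomes $1/p$. For an interior eigenvalue the cost is unbounded in $\Gamma$, so it cannot be bounded in terms of the target alone. Finally, the hard instances of [1] have $T_1=O(1)$ and $T_2=\sqrt n$. They are hard because their trial state lies almost in $\ker B$, and our algorithm matches that lower bound (Corollary 8).

We now compare with earlier work. Parker and Joseph [2] apply phase estimation to $B^{-1/2}AB^{-1/2}$. The method of Low and Su [3] can be applied to $B^{-1}A$. Low [4] gives separate query bounds for each oracle under the assumption $B\succeq bI$ with $b>0$, at a cost that grows with $1/b$. When $K=1/b$ our upper bound overlaps with that work, and unlike [4] we count queries to $A$ and $B$ together. The new parts here are the regime $K\ll1/b$ and the matching lower bounds.

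Two other algorithms allow singular $B$. Rajchel-Mieldzioć, Pliś and Zak [5] scan for small singular values of $A-cB$, at a cost growing as $\sqrt n$. Ahammad [6] treats generalized singular values, at a cost set by the condition number of the stacked matrix $[A;B]$. To our knowledge, no earlier bound for Problem 1 avoids both the dimension and a global condition number. For $B=I$ and $V=0$, our query bounds reduce to those of Jeffery and Witteveen [9].

There are two related developments. Dalzell, Li and Su [13] solve linear systems at a cost that can lie far below the condition number. Epperly, Lin and Nakatsukasa [11] and Kirby [12] show that the smallest eigenvalue of a noisy, nearly singular pair can survive classical thresholding.

Our algorithm estimates one eigenvalue. It does not prepare the superposition of labelled eigenvectors considered in [1].

### 1.3 Summary of our techniques

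Small singular values of $A-cB$ do not locate eigenvalues, because they can occur for every $c$. We use instead the recurrence

$$rBz_{k+1}=(A-cB)z_k. \tag{2}$$

This is an Euler discretization of a shifted, imaginary-time version of the equation in [1]. We never solve it for $z_{k+1}$, which may be impossible.

If $\lambda$ is near $c$, then (2) has an exact decaying solution that overlaps $\psi$. If $\lambda$ is well above $c$, an energy estimate shows that every bounded approximate solution starts with small $B$-norm. Such a solution is almost invisible to the functional $\psi^\dagger B$. The estimate uses a test vector whose component in $V$ has its sign reversed, and this is why only one side of the spectrum matters.

We separate the two cases by a kernel test on a matrix with one extra row and column. Tests of this kind come from span programs [14], and a similar augmentation appears in Dalzell's linear solver [15]. A binary search, as in [7,9], then finds $\lambda$. The lower bounds use the hybrid argument [17], applied to a hidden eigenvector that is coupled to $\psi$ through a direction on which $B$ is small.

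### 1.4 Organization of the paper

Section 2 collects preliminaries. Section 3 gives the algorithm and its corollaries, and Section 4 proves the lower bounds. Appendix A proves a polynomial inequality.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $|N|=(N^\dagger N)^{1/2}$, and $A\preceq B$ if $B-A$ is positive semidefinite. Queries may be controlled or inverted. Logarithms are to base 2 unless another base is shown.

## 2. Preliminaries

### 2.1 Generalized eigenvalue problem

Since $A$ is Hermitian and $B\succeq0$, eigenvalues are real, and eigenvectors with distinct eigenvalues are $B$-orthogonal. In particular, (P4) makes $\lambda$ the smallest eigenvalue greater than $\ell-g$, so the answer to Problem 1 is well defined.

**Lemma 1.** *In Problem 1, every vector has a unique decomposition $v+y$ with $v\in V$ and $y$ $B$-orthogonal to $V$. Moreover, $v^\dagger Ay=0$ and $v^\dagger Av\le(\ell-g)\|v\|_B^2$.*

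*Proof.* By (P3), $B$ is positive definite on $V$, which gives the decomposition. Since $AV\subseteq BV$, we have $v^\dagger Ay=0$. For the last claim, write $v$ as a sum of eigenvectors with distinct eigenvalues and use their $B$-orthogonality. ∎

### 2.2 Block-encoding

A block-encoding of a possibly rectangular matrix $N$ is a unitary that has $N$ as its top-left block. We use two standard facts from [16].

- A combination $\sum_jc_jN_j$ of constantly many block-encoded matrices, with $\sum_j|c_j|\le1$, can be block-encoded with $O(1)$ queries.
- If $P$ is an even real polynomial of degree $d$ with $|P|\le1$ on $[-1,1]$, then $P(|N|)$ can be block-encoded with $O(d)$ queries to $N$.

For odd $d\ge3$, define the even polynomial $P_d$ of degree $d-1$ by $P_d(\sin t)=\sin(dt)/(d\sin t)$.

**Lemma 2.** *We have $P_d(0)=1$. For $0<y\le1$,*
$$|P_d(y)|\le\min\Big\{1,\frac1{dy}\Big\},\qquad 1-P_d(y)^2\ge\frac{\min\{1,d^2y^2\}}{17}.$$

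The proof is in Appendix A. The next lemma is the only quantum ingredient of the algorithm.

**Lemma 3 (Kernel test).** *Let $s\in(0,1]$ and $R\ge1$. Suppose we have a block-encoding of $N$ and a unitary preparing a unit vector $\varphi$, and that one of the following holds.*

- *(Y) Some unit vector $z$ satisfies $Nz=0$ and $|\varphi^\dagger z|\ge s$.*
- *(N) Every $z$ satisfies $|\varphi^\dagger z|\le\frac s{10}\|z\|+R\|Nz\|$.*

*Then the two cases can be distinguished with bounded error, using $O(R/s)$ queries to $N$ and $O(1/s)$ preparations of $\varphi$.*

*Proof.* We first reduce $R$ to a constant. Let $d$ be the least odd integer with $d\ge\max\{3,R\}$, and let $U$ block-encode $P_d(|N|)$. Define
$$\widetilde Nz=(I-|0\rangle\langle0|\otimes I)\,U(|0\rangle\otimes z).$$
With one flag qubit, $U$ gives a block-encoding of $\widetilde N$ that costs $O(R)$ queries. We have $\widetilde N^\dagger\widetilde N=I-P_d(|N|)^2$, so $Nz=0$ implies $\widetilde Nz=0$.

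Split $z=z'+z''$ according to whether the eigenvalues of $|N|$ are at most $1/d$ or greater. Lemma 2 gives $d^2\|Nz'\|^2+\|z''\|^2\le17\|\widetilde Nz\|^2$. In case (N), applying the hypothesis to $z'$ yields
$$|\varphi^\dagger z|\le\tfrac s{10}\|z\|+d\|Nz'\|+\|z''\|\le\tfrac s{10}\|z\|+6\|\widetilde Nz\|. \tag{3}$$

Next add a scalar coordinate $\xi$, and put
$$M(z,\xi)=(\widetilde Nz,\ \varphi^\dagger z-s\xi),\qquad e=(0,1).$$
The matrix $M/3$ can be block-encoded with $O(1)$ uses of $U$ and of the preparation of $\varphi$. Let $d'$ be the least odd integer with $d'\ge1050/s$. Apply the block-encoding of $P_{d'}(|M|/3)$ to $e$, and accept if its ancillas return to zero. This has the stated cost.

In case (Y), the vector $(sz/(\varphi^\dagger z),1)$ lies in $\ker M$ and has squared norm at most $2$. Hence the projection of $e$ onto $\ker M$ has squared norm at least $1/2$. We accept with probability at least $1/2$.

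In case (N), inequality (3) shows that every $u=(z,\xi)$ satisfies
$$s|\xi|\le\tfrac s{10}\|u\|+7\|Mu\|.$$
Let $\Pi$ be the spectral projector of $|M|$ onto $[0,s/70]$, and take $u=\Pi e$. Then $\xi=\|\Pi e\|^2$, so $\|\Pi e\|\le1/5$. On the complementary subspace, $P_{d'}(|M|/3)$ has norm at most $1/5$. We accept with probability at most $2/25$.

A constant number of repetitions separates the two cases. ∎

## 3. Quantum difference method for semidefinite GEPs

### 3.1 The linear system

Fix $c\in[\ell,\ell+g]$ and $0<r\le g/4$. We aim to distinguish $|\lambda-c|\le r/2$ from $\lambda\ge c+2r$. Set
$$t=\frac1{40}\sqrt{\frac p\kappa},\qquad m=\lceil2\log_3(1/t)\rceil,\qquad s=\frac{\sigma\sqrt p}2,\qquad K(r)=\min\Big\{\frac1b,\frac\kappa p+\frac{\Gamma r}g\Big\}.$$

For $z=(z_0,\dots,z_{m+1})$ with $z_k\in\mathbb C^n$, define $N=N_{c,r}$ by
$$
\begin{aligned}
(Nz)_k&=(A-cB)z_k-rBz_{k+1}\qquad(0\le k<m),\\
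(Nz)_m&=Bz_0-\kappa^{-1/2}z_{m+1}.
\end{aligned} \tag{4}
$$
Let $\varphi=(0,\dots,0,\psi)$. The first $m$ block rows impose (2). The last one stores a rescaled copy of $Bz_0$, which $\varphi$ then reads.

The matrix $N$ is a sum of five terms, each a partial permutation of the block index tensored with $A$, $B$ or $I$. Their coefficients have moduli $1,|c|,r,1,\kappa^{-1/2}$, all at most $1$. Hence $N/5$ can be block-encoded with $O(1)$ queries.

### 3.2 Analysis of the two cases

**Proposition 4 (A decaying solution).** *If $|\lambda-c|\le r/2$, then $\ker N$ contains a unit vector whose overlap with $\varphi$ has modulus at least $s$.*

*Proof.* Normalize $\|x\|_B=1$ and put $\zeta=(\lambda-c)/r$, so that $|\zeta|\le1/2$. Take $z_k=\kappa^{-1/2}\zeta^kx$ for $0\le k\le m$, and $z_{m+1}=Bx$. Since $(A-cB)x=r\zeta Bx$, we have $Nz=0$.

By (P1) and $B^2\preceq B$, we have $\|z\|^2\le4/3+1<4$. By (P2), $|\varphi^\dagger z|\ge\sigma\sqrt p=2s$. ∎

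The other case is the main step.

**Proposition 5 (Energy estimate).** *If $\lambda\ge c+2r$, then every $z$ satisfies*
$$\|z_0\|_B\le2t\|z\|+\frac{11\sqrt{K(r)}}r\|Nz\|. \tag{5}$$
*Consequently,*
$$|\varphi^\dagger z|\le\frac s{10}\|z\|+\sqrt\kappa\Big(1+\frac{11\sigma\sqrt{K(r)}}r\Big)\|Nz\|. \tag{6}$$

*Proof.* Write $\theta=\|Nz\|$ and $a_k=\|z_k\|_B$. Decompose $z_k=v_k+y_k$ as in Lemma 1, and use the test vector
$$u_k=y_k-v_k,\qquad\text{for which }\|u_k\|_B=a_k.$$

By (P4), $y_k^\dagger(A-cB)y_k\ge2r\|y_k\|_B^2$. Since $c\ge\ell$ and $2r\le g/2$, Lemma 1 gives
$$-v_k^\dagger(A-cB)v_k\ge g\|v_k\|_B^2\ge(2r+g/2)\|v_k\|_B^2.$$
The cross terms vanish, so
$$u_k^\dagger(A-cB)z_k\ge2ra_k^2+\tfrac g2\|v_k\|_B^2.$$
For $k<m$, the left side equals $r\,u_k^\dagger Bz_{k+1}+u_k^\dagger(Nz)_k$. The Cauchy–Schwarz inequality gives
$$2ra_k^2+\tfrac g2\|v_k\|_B^2\le ra_ka_{k+1}+\theta\|u_k\|. \tag{7}$$
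We bound $\|u_k\|$ in two ways.

First, $u_k=z_k-2v_k$, so (P3) gives $\|u_k\|\le\|z\|+2\sqrt\Gamma\|v_k\|_B$. Also
$$2\theta\sqrt\Gamma\|v_k\|_B\le\tfrac g2\|v_k\|_B^2+\frac{2\Gamma\theta^2}g.$$
Substitute these into (7), and use $a_ka_{k+1}\le(a_k^2+a_{k+1}^2)/2$. We obtain
$$a_k^2\le\tfrac13a_{k+1}^2+\tfrac23E,\qquad E=\frac{\theta\|z\|}r+\frac{2\Gamma\theta^2}{gr}.$$
Since $a_m\le\|z\|$, iteration gives $a_0^2\le3^{-m}\|z\|^2+E$. Now $3^{-m/2}\le t$ and $\sqrt{\theta\|z\|/r}\le t\|z\|+\theta/(4tr)$. Therefore
$$a_0\le2t\|z\|+\frac\theta r\Big(10\sqrt{\frac\kappa p}+\sqrt{\frac{2\Gamma r}g}\Big)\le2t\|z\|+\frac{11\theta}r\sqrt{\frac\kappa p+\frac{\Gamma r}g}. \tag{8}$$

Second, if $b>0$, then $\|u_k\|\le a_k/\sqrt b$. Inequality (7) gives $a_k\le a_{k+1}/2+\theta/(2r\sqrt b)$, and so
$$a_0\le2^{-m}\|z\|+\frac\theta{r\sqrt b}\le t\|z\|+\frac\theta{r\sqrt b}. \tag{9}$$
Together, (8) and (9) prove (5).

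Finally, $z_{m+1}=\sqrt\kappa\,(Bz_0-(Nz)_m)$, and $|\psi^\dagger Bz_0|\le\sigma a_0$ by (P2). Hence $|\varphi^\dagger z|\le\sqrt\kappa(\sigma a_0+\theta)$. Since $2t\sigma\sqrt\kappa=s/10$, inequality (6) follows from (5). ∎

### 3.3 Main result

**Theorem 6.** *Problem 1 can be solved with $O(T_1+\Lambda T_2)$ queries to the block-encodings of $A$ and $B$, and $O(\Lambda/(\sigma\sqrt p))$ preparations of $\psi$.*

*Proof.* Apply Lemma 3 to $N_{c,r}/5$ and $\varphi$, with $R=5\sqrt\kappa\,(1+11\sigma\sqrt{K(r)}/r)$. By Propositions 4 and 5, this test answers (Y) if $|\lambda-c|\le r/2$ and (N) if $\lambda\ge c+2r$, with bounded error. It uses $O(1/(\sigma\sqrt p))$ state preparations and
$$O\Big(\sqrt{\frac\kappa p}\,\frac{\sqrt{K(r)}}r+T_2\Big) \tag{10}$$
matrix queries.

Suppose we know that $\lambda\in[\ell',\ell'+\Delta]\subseteq[\ell,\ell+g]$. Run the test with $r=\Delta/4$ and $c=\ell'+r/2$. Unless the test errs, the answer (Y) implies $\lambda<\ell'+5\Delta/8$, and the answer (N) implies $\lambda>\ell'+\Delta/4$. Either way we obtain an interval of length $3\Delta/4$ containing $\lambda$. After $J=\lceil\log_{4/3}(g/\epsilon)\rceil$ rounds, the length is at most $\epsilon$.

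Number the rounds backwards, so that round $i=1$ is the last. In round $i$, take the majority of $O(\log(i+1))$ tests, so that the error probability is at most $1/(6i^2)$. The total error probability is less than $1/3$.

In round $i$ we have $r\ge(\epsilon/4)(4/3)^{i-1}$. In particular $K(r)\le4Kr/\epsilon$, and so
$$\frac{\sqrt{K(r)}}r\le\frac{4\sqrt K}\epsilon\Big(\frac34\Big)^{(i-1)/2}.$$
The first terms of (10), including repetitions, therefore sum to $O(T_1)$. The total number of tests is $O(\Lambda)$, which gives the remaining bounds. ∎

The algorithm is summarized below.

> **Algorithm 1** (Quantum algorithm for the guided GEP)
>
> **Input:** the oracles and parameters of Problem 1. **Output:** an $\epsilon$-approximation of $\lambda$.
>
> 1. Set $\ell'=\ell$, $\Delta=g$ and $J=\lceil\log_{4/3}(g/\epsilon)\rceil$.
> 2. For $i=J,\dots,1$:
>    - Set $r=\Delta/4$ and $c=\ell'+r/2$, and block-encode the matrix (4).
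>    - Take the majority of $O(\log(i+1))$ runs of the test in Lemma 3.
>    - If the answer is (N), replace $\ell'$ by $\ell'+\Delta/4$.
>    - Replace $\Delta$ by $3\Delta/4$.
> 3. Return $\ell'$.

### 3.4 Some corollaries

**Corollary 7 (Smallest eigenvalue).** *Suppose $\|A\|\le1$, $0\preceq B\preceq I$ and $A\succeq\lambda B$, where $(\lambda,x)$ is an eigenpair with $\lambda\in[-1,1]$ satisfying (P1) and (P2). Then $\lambda$ can be estimated to error $\epsilon$ with*
$$O\Big(\frac\kappa{p\epsilon}+\frac\Lambda\sigma\sqrt{\frac\kappa p}\Big)$$
*matrix queries, where $\Lambda$ is evaluated at $g=2$. For constant $\sigma$ this is $O(\kappa/(p\epsilon))$.*

*Proof.* Take $V=0$ and $b=\Gamma=0$ in Theorem 6, and note that $\Lambda=O(1/\epsilon)$. ∎

The lower bound in [1] takes $\psi$ uniform, $B=|j\rangle\langle j|$ for an unknown $j$, and $A\in\{0,B\}$. The matrices are accessed through their entries.

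**Corollary 8.** *On these instances, $\lambda\in\{0,1\}$ can be found with $O(\sqrt n)$ entry queries.*

*Proof.* A diagonal $0/1$ matrix can be block-encoded with $O(1)$ entry queries. Apply Corollary 7 with $x=|j\rangle$, $\kappa=p=1$, $\sigma=n^{-1/2}$ and $\epsilon=1/3$. ∎

The method also reaches some pairs with indefinite $B$, such as an endpoint of the interval on which a definite pencil $A-\mu B$ is positive.

**Corollary 9 (Indefinite $B$).** *Let $A,B$ be block-encoded Hermitian matrices. Let $\mu$ and $g$ be known, with $[\mu,\mu+2g]\subseteq[-1,1]$, and let $\epsilon\le g$. Suppose that*

- *$A\succeq\mu B$ and $A\succeq\lambda B$, where $\lambda\in[\mu+g,\mu+2g]$;*
- *$Ax=\lambda Bx$ and $0<\|x\|^2\le\kappa\,x^\dagger Bx$;*
- *(P2) holds with $B'=(A-\mu B)/2$ in place of $B$.*

*Then $\lambda$ can be estimated to error $\epsilon$ with $O\big(\kappa/(p\epsilon)+(\Lambda/\sigma)\sqrt{\kappa/(gp)}\big)$ matrix queries.*

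*Proof.* Put $A'=-gB/2$ and $\lambda'=-g/(\lambda-\mu)\in[-1,-1/2]$. Then $0\preceq B'\preceq I$ and
$$A'-\lambda'B'=\frac g{2(\lambda-\mu)}(A-\lambda B)\succeq0.$$
So $(\lambda',x)$ is a smallest eigenpair of $(A',B')$, and $\|x\|^2\le(2\kappa/g)\|x\|_{B'}^2$. Apply Theorem 6 on $[-1,-1/2]$ with $V=0$ and accuracy $\epsilon/(4g)$. On this interval, the map $\lambda'\mapsto\mu-g/\lambda'$ is $4g$-Lipschitz. ∎

## 4. Lower bounds for the guided GEP

For Hermitian $H$ with $\|H\|\le3/4$, we use the self-inverse block-encoding
$$U(H)=\begin{pmatrix}H&\sqrt{I-H^2}\\ \sqrt{I-H^2}&-H\end{pmatrix}.$$
Expand $\sqrt{1-y^2}$ as a power series and use $\|H^k-H'^k\|\le k(3/4)^{k-1}\|H-H'\|$. This gives
$$\|U(H)-U(H')\|\le(1+3/\sqrt7)\|H-H'\|\le3\|H-H'\|. \tag{11}$$

The following is a form of the hybrid argument [17].

**Lemma 10.** *Consider instances $(A_i,B_i,O_i)$ for $0\le i\le\nu$, where $O_i$ is the state-preparation unitary and the matrices are encoded by $U(\cdot)$. Let $e_1,\dots,e_\nu$ be orthonormal eigenvectors of $A_0$. Suppose that for $i\ge1$,*
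$$A_i=A_0+\delta_ie_ie_i^\dagger+E_i,\qquad\|E_i\|\le\eta,\qquad\|B_i-B_0\|\le\eta,\qquad\|O_i-O_0\|\le\eta',$$
*and that all $A_i$, $B_i$ and $A_0+\delta_ie_ie_i^\dagger$ are Hermitian of norm at most $3/4$. If an algorithm distinguishes instance $0$ from every other instance with probability at least $2/3$, using $Q$ matrix queries and $Q'$ state preparations, then*
$$Q(3\eta+2/\sqrt\nu)+Q'\eta'\ge1/3.$$

*Proof.* Let $\Pi_i=I\otimes e_ie_i^\dagger$. The unitaries $U(A_0+\delta_ie_ie_i^\dagger)$ and $U(A_0)$ agree on $\ker\Pi_i$. By (11), changing one matrix query from instance $0$ to instance $i$ moves a unit state $\chi$ by at most $3\eta+2\|\Pi_i\chi\|$. Changing one state preparation moves it by at most $\eta'$.

Sum these changes along the computation on instance $0$, and average over $i$ using $\sum_i\|\Pi_i\chi\|\le\sqrt\nu$. For each $i$ the final states must be at distance at least $1/3$, which gives the claim. ∎

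**Theorem 11.** *Suppose that*
$$\kappa\ge4,\quad p\le\tfrac1{100},\quad3\epsilon\le g\le\tfrac1{10},\quad b\le\min\{1/\kappa,\sigma^2/4\},\quad\Gamma b\le1,$$
*and let $\ell=0$ and $n\ge(T_1+T_2)^2+4$. Every algorithm for Problem 1 makes $\Omega(T_1+T_2)$ matrix queries, even if state preparation is free. Every algorithm that makes fewer than $\sqrt{n-4}/12$ matrix queries also needs $\Omega(1/(\sigma\sqrt p))$ state preparations.*

*Proof.* Put $\nu=n-4$, and take an orthonormal basis $f_1,f_2,f_3,f_4,e_1,\dots,e_\nu$. For a parameter $\beta\in[b,3/4]$ with $\beta>0$, and a $2\times2$ matrix $G$, define
$$D=\operatorname{diag}\Big(\frac12,\beta,\frac12,\frac{\sigma^2}2,\frac2\kappa,\dots,\frac2\kappa\Big),\qquad H_0=G\oplus(3\epsilon)\oplus\tfrac14I_{\nu+1},$$
$$\psi=\frac\sigma2(f_1+f_3)+\sqrt{1-\sigma^2/2}\;f_4.$$
The base instance is $B_0=D$ and $A_0=D^{1/2}H_0D^{1/2}$. We have $bI\preceq D\preceq\frac34I$ and $\|\psi\|_D^2\le3\sigma^2/4$.

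For any Hermitian $H$, the eigenpairs of $(D^{1/2}HD^{1/2},D)$ are $(\mu,D^{-1/2}u)$ with $Hu=\mu u$. The target of the base instance is $(3\epsilon,f_3)$. It satisfies (P1), since $\|f_3\|_D^2=1/2$. It satisfies (P2), since $|\psi^\dagger Df_3|/\|f_3\|_D=\sigma/\sqrt8$. Conditions (P3) and (P4) depend on $G$ and are checked below.

We construct four families in which every instance $i\ge1$ has target eigenvalue $0$. A solver for Problem 1 distinguishes these instances from the base instance, so Lemma 10 applies. In the first three families $\eta'=0$, and hence $Q=\Omega(\min\{1/\eta,\,T_1+T_2\})$. Put $w=4\sqrt p\le2/5$.

**Family 1: the smallest eigenvalue.** Take $\beta=\max\{b,256p/\kappa\}\le0.64$ and
$$G=3\epsilon\begin{pmatrix}2&-1\\-1&2\end{pmatrix}\succeq3\epsilon I.$$
The base instance satisfies the promise with $V=0$. Let $H_i$ agree with $H_0$, except that on the coordinates $(f_1,f_2,e_i)$ it equals
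$$3\epsilon\begin{pmatrix}2&-1&0\\-1&2&-3w\\0&-3w&6w^2\end{pmatrix}.$$
Put $A_i=D^{1/2}H_iD^{1/2}$ and $B_i=D$. The displayed block annihilates $u=(w,2w,1)$, and its leading $2\times2$ block is positive definite. By interlacing, $H_i\succeq0$, so (P4) holds with $\lambda=0$ and $V=0$.

For $x=D^{-1/2}u$ we have
$$1\le\|x\|_D^2=1+5w^2\le1.8,\qquad\|x\|^2=2w^2+\frac{4w^2}\beta+\frac\kappa2\le\kappa,\qquad\psi^\dagger Dx=\sigma\sqrt{2p}.$$
These give (P1) and (P2). All absolute row sums of $H_0$ and $H_i$ are at most $1/2$, which gives the norm conditions of Lemma 10. The off-diagonal perturbation of $A_0$ has norm $\eta=9\epsilon w\sqrt{2\beta/\kappa}$. Therefore
$$Q=\Omega\Big(\frac1\epsilon\sqrt{\frac\kappa p}\,\sqrt{\min\{1/b,\ \kappa/p\}}\Big). \tag{12}$$

**Family 2: an interior eigenvalue.** We have $K\le\min\{1/b,\kappa/p\}+\Gamma\epsilon/g$. So (12) already gives $Q=\Omega(T_1)$ unless $\Gamma\epsilon/g>\min\{1/b,\kappa/p\}$, which we now assume. Since $\Gamma b\le1$ and $\epsilon<g$, this forces $\Gamma\epsilon/g>\kappa/p$, and in particular $\Gamma>\kappa$.

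Take $\beta=1/\Gamma$ and $a=\sqrt{6\epsilon g}\le\sqrt2\,g$. Use
$$G=\begin{pmatrix}0&a\\a&-g\end{pmatrix},\qquad H_i\big|_{(f_1,f_2,e_i)}=\begin{pmatrix}0&a&0\\a&-g&-aw\\0&-aw&0\end{pmatrix},$$
and define $A_i,B_i$ as before.

The characteristic polynomial $\mu^2+g\mu-a^2$ of $G$ has one root below $-g$ and one root at least $3\epsilon$. The characteristic polynomial of the $3\times3$ block is $\mu(\mu^2+g\mu-a^2(1+w^2))$. Its roots are $0$, one number below $-g$, and one positive number.

In every instance, let $V$ be spanned by the eigenvector of the pair with negative eigenvalue. Then (P4) holds. This eigenvector is supported on coordinates where $D$ is at least $1/\Gamma$, so (P3) holds too.

The kernel vector of the $3\times3$ block is $u=(w,0,1)$. For $x=D^{-1/2}u$ we have
$$\|x\|_D^2=1+w^2,\qquad\|x\|^2=2w^2+\kappa/2\le\kappa,\qquad\psi^\dagger Dx=\sigma\sqrt{2p},$$
which gives (P1) and (P2). The absolute row sums are again at most $1/2$. Now $\eta=aw\sqrt{2/(\Gamma\kappa)}$, so
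$$\frac1\eta=\Omega\Big(\frac1\epsilon\sqrt{\frac\kappa p}\sqrt{\frac{\Gamma\epsilon}g}\Big)=\Omega(T_1).$$
Thus $Q=\Omega(T_1)$ in all cases.

**Family 3: a trial state of small $B$-norm.** Use the base instance of Family 1. Obtain $A_i$ from $A_0$ by setting its diagonal entry at $e_i$ to zero, and put
$$B_i=D+\eta(f_4e_i^\dagger+e_if_4^\dagger),\qquad\eta=2\sigma\sqrt{p/\kappa}.$$
We have $\eta^2\le\frac14\cdot\frac{\sigma^2}2\cdot\frac2\kappa$. So the block of $B_i$ on $(f_4,e_i)$ lies between $1/2$ and $3/2$ times its diagonal, and $bI\preceq B_i\preceq\frac34I$.

Also $A_i\succeq0$ and $A_ie_i=0$, so we take $x=e_i$ and $V=0$. Then $\|x\|_{B_i}^2=2/\kappa$ and $\|\psi\|_{B_i}=\|\psi\|_D$, while
$$\psi^\dagger B_ix\ge\eta/\sqrt2=\sigma\sqrt p\,\|x\|_{B_i}.$$
The promise holds, and $Q=\Omega(T_2)$.

**Family 4: state preparation.** Use the base instance of Family 1, with each entry $2/\kappa$ of $D$ replaced by $1/2$. Keep $B_i=D$, and again set the diagonal entry of $A_0$ at $e_i$ to zero. Take
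$$\psi_i=\sqrt{1-2p\sigma^2}\,\psi+\sigma\sqrt{2p}\,e_i.$$
Then $\|\psi_i\|_D^2\le3\sigma^2/4+p\sigma^2\le\sigma^2$ and $\psi_i^\dagger De_i=\sigma\sqrt p\,\|e_i\|_D$. So the promise holds with $x=e_i$ and $V=0$.

Let $O_i$ be $O_0$ followed by the plane rotation taking $\psi$ to $\psi_i$. Then $\eta=0$ and $\eta'\le2\sigma\sqrt{2p}$. If $Q<\sqrt\nu/12$, Lemma 10 gives $Q'\eta'\ge1/6$. ∎

Families 1 and 3 have $V=0$. Taking $b=\Gamma=0$, they show that in the range of Theorem 11 the first term of Corollary 7 is optimal, and the second is optimal up to the factor $\Lambda$. We do not know whether that factor can be removed.

## Appendix A. Proof of Lemma 2

Write $y=\sin t$ with $0<t\le\pi/2$. The bound $|P_d(y)|\le1/(dy)$ is immediate from the definition. The identity
$$P_d(\sin t)=\frac1d\sum_{|k|\le(d-1)/2}\cos(2kt)$$
gives $P_d(0)=1$ and $|P_d|\le1$.

Suppose $t\le\pi/d$. Then $P_d(y)\ge0$ and $|2kt|\le\pi$ in the sum. We have $1-\cos u\ge2u^2/\pi^2$ for $|u|\le\pi$, and the mean of $k^2$ is $(d^2-1)/12$. Since $d\ge3$,
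$$1-P_d(y)^2\ge1-P_d(y)\ge\frac{2(d^2-1)t^2}{3\pi^2}\ge\frac{16d^2t^2}{27\pi^2}\ge\frac{d^2y^2}{17}.$$
If instead $t\ge\pi/d$, then $dy\ge2dt/\pi\ge2$, and so $1-P_d(y)^2\ge3/4$. ∎
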